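# Inducing Global Social Optimality without Convexity via Randomized Adaptive Incentives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can incentives driven only by current marginal externalities lead learning players to a global social optimum when the social cost is not convex? We show that they can, if they are randomized. Our mechanism keeps two numbers for each priced resource and updates them from that resource's load and marginal externality. It needs a common clock and a bound on the curvature of the social cost. It never evaluates the social cost, and it knows neither the strategy sets nor the learning rule. We prove that play converges in probability to the set of global optima, and the incentives to the corresponding Pigouvian prices. This holds for every smooth social cost in strongly monotone games on polytopes, and for total travel time in every routing network with smooth, strictly increasing latencies. The learning rule must converge uniformly to equilibrium under fixed incentives, at any speed. A fixed load-dependent surcharge removes the monotonicity requirement. For locally informed mechanisms that must recover from unannounced shocks, we show that randomization is necessary and almost sure convergence is impossible. The main tool is a simulated annealing theorem that tolerates history-dependent errors vanishing arbitrarily slowly. All guarantees are asymptotic.

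## 1. Introduction

The standard remedy for selfish behavior is to charge each player for the marginal harm that they impose on others. The right charge is the harm at the social optimum, whereas a planner can usually measure it only at the current outcome. Maheshwari, Kulkarni, Wu and Sastry [1, 2] address this difficulty by slowly averaging the current externality into the price while the players learn. Their mechanism needs no model of how the players learn. When the social cost is strictly convex, its fixed points are socially optimal, and it converges under further stability conditions.

Convexity is a serious restriction here, because externalities are themselves a source of nonconvexity [4, 5]. Environmental damage may saturate, and travel time may rise steeply and then level off. Baumol [3] already identified multiple local optima as an obstacle to adjusting Pigouvian taxes iteratively. The obstacle is greater when prices are set separately, as on the links of a road network, since no price setter can then compare the social costs of two outcomes. We therefore ask whether *local marginal information suffices to induce a global optimum, without convexity and without control over how the players learn.*

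We answer this question affirmatively, by adding one variable per resource to the update of [1]. This variable, the *reference load*, is a very slow average of past loads with a small random perturbation. The price tracks the externality plus a multiple of the gap between the load and its reference. We prove that loads converge in probability to the global minimizers of the social cost (Theorem 1). The extra term vanishes in the limit, leaving the ordinary Pigouvian price. The theorem covers strongly monotone games and separable strictly monotone games, such as routing games. It assumes a smooth social cost, a known curvature bound, and learning that converges uniformly under fixed prices. The stationary points of the social cost may be degenerate and infinite in number.

Earlier adaptive incentive rules make local improvements. The guarantees of [1, 2] assume a strictly convex social cost, and the routing result of [2] is local even then. The gradient method of [6] assumes that the equilibrium social cost is convex in the incentive. The social-gradient method of [7] is also a descent rule. Randomized processes that reach global optima are known, but they specify the behavior of the agents. Those of [8, 9] prescribe the agents' randomized rules. The closest result is due to Sandholm [10], who makes efficient states stochastically stable in a finite population that uses the logit rule and faces prices recomputed at every state. In our mechanism the planner supplies the randomness, and the players' rule is unknown.

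Three negative results explain the design. The original update can settle at an arbitrarily inefficient outcome on two parallel routes (Proposition 1). No deterministic mechanism with local information can find the optimum and also recover from every shock (Proposition 2). Finally, adding annealing noise directly to the original update can select the wrong local optimum (Proposition 3).

Our proof first shows that the players and the prices jointly compute the gradient of the Moreau envelope of the social cost over the unknown feasible set. The reference loads therefore perform simulated annealing on that envelope. Annealed gradient methods [11, 12], their distributed versions [13], and Langevin dynamics on Moreau envelopes [14] are established ideas. However, our gradient error comes from the players' learning and has no known rate of decay, while the analysis of [12] requires a bias bounded by a power of the step size. We prove an annealing theorem that requires no rate (Theorem 2). Like [16], it uses the large deviation ideas of Freidlin and Wentzell [15]. The new step is an excursion bound that holds uniformly over small history-dependent perturbations.

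Sec. 2 gives the model and Sec. 3 the general results. Sec. 4 applies them to Cournot competition, non-atomic routing and finite congestion games. Sec. 5 concludes, and Appendix A contains the proofs.

### Notations

We write $\|\cdot\|$ for the Euclidean norm, $k$ for discrete time and $t$ for continuous time. "Smooth" means $C^\infty$. Paths are piecewise $C^1$, and $\int_\pi h$ is the integral of $h$ along a path $\pi$ with respect to arc length.

## 2. Model

### 2.1. Static games

A strategy profile $s$ lies in a compact convex set $S$ and generates a *load vector* $x=As\in\mathbb R^m$, where $A$ is linear. We assume that $X=AS$ is a polytope. A continuous map $F:X\to\mathbb R^m$ gives the players' marginal private costs. Under an incentive vector $p\in\mathbb R^m$, a load $x\in X$ is an *equilibrium load* if

$$\langle F(x)+p,\;x'-x\rangle\ge 0\qquad\forall x'\in X. \tag{1}$$

**Atomic games.** Player $i$ chooses $x_i$ in a compact interval and has total cost $\ell_i(x)+p_ix_i$. Here $A$ is the identity and $F_i=\partial\ell_i/\partial x_i$. When $F$ is monotone, each $\ell_i$ is convex in $x_i$, and (1) characterizes Nash equilibrium.

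**Non-atomic games.** The set $S$ is a product of simplices, one per population. If every action is priced, $A$ is the identity and $F$ lists the costs of the actions. In a routing game, $A$ maps route flows to link flows, $F$ lists the link latencies, and $p$ lists the tolls.

The *social cost* $\Phi$ is smooth on a neighborhood of $X$ and need not be convex. Its set of global minimizers on $X$ is $X^\dagger$. As in [1], the *externality* is

$$e(x)=\nabla\Phi(x)-F(x).$$

The mechanism uses a diagonal matrix $K=\operatorname{diag}(K_1,\dots,K_m)$ with positive entries.

**Assumption 1.** At least one of the following holds.

- **(C1)** There is $\kappa>0$ with $\langle F(x)-F(x'),x-x'\rangle\ge\kappa\|x-x'\|^2$ on $X$, and $\nabla^2\Phi+K\succ0$ on $X$.
- **(C2)** Each $F_i$ is a smooth, strictly increasing function of $x_i$ alone, $\Phi(x)=\sum_i\Phi_i(x_i)$, and $e_i'+K_i>0$ on the range $X_i$ of $x_i$ over $X$.

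The conditions on $K$ hold whenever its entries are large enough, so they do not restrict $\Phi$. In both cases $\nabla^2\Phi+K\succ0$ on $X$ and $F$ is strictly monotone. Thus (1) has a unique solution $x^*(p)$ [24], which is continuous in $p$ because $X$ is compact.

### 2.2. Learning dynamics

**Strategy update.** The players revise their strategies according to

$$s_{k+1}=(1-\gamma_k)s_k+\gamma_kf_k,\qquad f_k\in f(s_k,p_k),\qquad x_k=As_k. \tag{2}$$

The correspondence $f:S\times\mathbb R^m\rightrightarrows S$ has a closed graph and nonempty convex values. The choice of $f_k$ may depend measurably on the past and on randomness independent of the planner's.

**Assumption 2.** For each fixed $p$, we have $As(t)\to x^*(p)$ as $t\to\infty$, uniformly over all solutions of $\dot s\in f(s,p)-s$ in $S$.

This is a form of the global stability hypothesis usual in two-timescale theory [17]. It imposes no speed of convergence. It holds for the *equilibrium update* $f(s,p)=\{s'\in S:As'=x^*(p)\}$, and for the best response updates of Sec. 4.

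**Incentive update.** The update of [1] is

$$p_{k+1}=(1-\beta_k)p_k+\beta_ke(x_k). \tag{3}$$

We replace it by the following rule, in which each coordinate $i$ also keeps a reference load $v_{i,k}$:

$$p_{i,k+1}=(1-\beta_k)p_{i,k}+\beta_k\big[e_i(x_k)+K_i(x_{i,k}-v_{i,k})\big], \tag{4}$$

$$v_{i,k+1}=(1-\alpha_k)v_{i,k}+\alpha_kx_{i,k}+\sqrt{2\alpha_k\tau_k/K_i}\;\xi_{i,k}. \tag{5}$$

The $\xi_{i,k}$ are independent standard Gaussians. The *temperature* is

$$\tau_k=\big(\log(t_k+3)\big)^{-1/2},\qquad t_k=\sum_{j<k}\alpha_j .$$

Coordinate $i$ observes only $x_{i,k}$ and $e_i(x_k)$, and it exchanges no messages with other coordinates.

**Assumption 3.** The step sizes are deterministic, lie in $(0,1]$, and satisfy

$$\gamma_k\to0,\qquad \frac{\beta_k}{\gamma_k}\to0,\qquad \frac{\alpha_k\log(t_k+3)}{\beta_k}\to0,\qquad t_k\to\infty .$$

One example is $(\gamma_k,\beta_k,\alpha_k)=(k^{-a},k^{-b},k^{-c})$ with $0<a<b<c<1$. Any pair $(\gamma_k,\beta_k)$ allowed in [1] can be completed by $\alpha_k=\beta_k(1+\sum_{j\le k}\beta_j)^{-1/2}$.

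## 3. General results

Sec. 3.1 describes what fails without convexity. Sec. 3.2 shows that (4)–(5) reaches the global optimum.

### 3.1. Fixed point analysis

A *fixed point* of (3) is a pair $(x,p)$ with $x=x^*(p)$ and $p=e(x)$. A load $x\in X$ is *stationary* if $\langle\nabla\Phi(x),x'-x\rangle\ge0$ for all $x'\in X$.

**Proposition 1.** *Under Assumption 1, the fixed points of (3) are exactly the pairs $(x,e(x))$ with $x$ stationary. For every $R$, there is a two-route game with smooth, strictly increasing latencies that has a fixed point whose total travel time exceeds $R$ times the optimum. Under the equilibrium update, this fixed point attracts all nearby initial conditions.*

The difficulty is not specific to (3). Call a mechanism *locally informed* if it chooses incentives using only a random seed, the past loads, and the values and derivatives of the cost functions at those loads. It may be centralized and have unlimited memory. A *shock* at step $k_0$ replaces the game, without announcement, by another game from that step on.

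**Proposition 2.** *There are two games, satisfying Assumptions 1 and 2 with the same $K$ and $f$, with the following property. Suppose that a locally informed mechanism makes $x_k$ converge in probability to the optimal set of the second game after a shock from the first game to the second, whatever the step of the shock. Then, in the first game without a shock, the event that $x_k$ converges to the optimum has probability zero.*

A locally informed mechanism that finds the optimum and recovers from shocks must therefore be randomized, and it cannot converge almost surely. The most direct randomization of (3) fails.

**Proposition 3.** *Consider one player with $X=[0,1]$, $\ell(x)=x^2/2$ and $\Phi(x)=5x^2-4x^3$, so that $X^\dagger=\{0\}$. Let $x_k=x^*(p_k)$ and*

$$p_{k+1}=(1-\alpha_k)p_k+\alpha_ke(x_k)+\sqrt{2\alpha_k\tau_k}\,\xi_k,$$

*with $\alpha_k$ as in Assumption 3. Then $x_k\to1$ in probability from every initial incentive.*

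### 3.2. Convergence to a globally optimal incentive mechanism

**Theorem 1.** *Under Assumptions 1–3, the dynamics (2), (4), (5), started from any state at any step, satisfy*

$$\operatorname{dist}\Big((x_k,p_k),\ \{(x,e(x)):x\in X^\dagger\}\Big)\longrightarrow0\quad\text{in probability.}$$

*In particular, $\mathbb E\,\Phi(x_k)\to\min_X\Phi$.*

Since the starting state and step are arbitrary, the mechanism recovers from any shock after which the assumptions still hold. By Proposition 2, convergence in probability cannot be strengthened to almost sure convergence.

Monotonicity can be dropped if the planner may also impose a fixed surcharge. For a diagonal matrix $\Lambda$, charge an additional $\frac12\Lambda_ix_i^2$ in an atomic game, or an additional toll $\Lambda_ix_i$ in a non-atomic game. This replaces $F(x)$ by $F(x)+\Lambda x$ and $e(x)$ by $e(x)-\Lambda x$. Theorem 1 applied to the surcharged game gives the following.

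**Corollary 1.** *Let $F$ be any Lipschitz map and $\Phi$ any smooth function. Choose $\Lambda$ so that $F(x)+\Lambda x$ is strongly monotone, and $K$ so that $\nabla^2\Phi+K\succ0$ on $X$. Run (2), (4), (5) in the surcharged game, and suppose that Assumptions 2 and 3 hold there. Then $\operatorname{dist}(x_k,X^\dagger)\to0$ and $p_k+\Lambda x_k-e(x_k)\to0$ in probability.*

To explain the proof of Theorem 1, define for each reference $v\in\mathbb R^m$

$$\Phi_v(x)=\Phi(x)+\tfrac12\langle x-v,K(x-v)\rangle,\qquad e_v=\nabla\Phi_v-F,$$

$$\hat x(v)=\arg\min_X\Phi_v,\qquad \hat p(v)=e_v(\hat x(v)).$$

With $v$ frozen, (4) is the update (3) for the strongly convex social cost $\Phi_v$. We show that $(x_k,p_k)$ tracks $(\hat x(v_k),\hat p(v_k))$. In the variable $y=K^{1/2}v$, update (5) is then a noisy and slightly biased gradient step for the Moreau envelope

$$U(y)=\min_{x\in X}\Big\{\Phi(x)+\tfrac12\|K^{1/2}x-y\|^2\Big\}. \tag{6}$$

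The bias tends to zero, but possibly more slowly than every power of the temperature. The next theorem handles such a bias.

**Theorem 2.** *Let $U:\mathbb R^m\to\mathbb R$ have a Lipschitz gradient with $\sup_y\|\nabla U(y)-y\|<\infty$, and let $Z=\{\nabla U=0\}$. Assume:*

**(S)** *If $W:Z\to\mathbb R$ satisfies $|W(z)-W(z')|\le\int_\pi\|\nabla U\|$ for all $z,z'\in Z$ and all paths $\pi$ joining them, then $W(Z)$ has Lebesgue measure zero.*

*Let $\alpha_k$ and $\tau_k$ be as in Sec. 2.2, let $y_1$ be deterministic, and let*

$$y_{k+1}=y_k-\alpha_k\big(\nabla U(y_k)+b_k\big)+\sqrt{2\alpha_k\tau_k}\,\xi_k .$$

*Suppose that $b_k$ is a function of $\xi_1,\dots,\xi_{k-1}$ and of randomness independent of $(\xi_j)_j$. Suppose also that the $b_k$ are bounded by a constant, and that $b_k\mathbf 1\{\|y_k\|\le R\}\to0$ almost surely for every $R$. Then $\operatorname{dist}(y_k,\arg\min U)\to0$ in probability.*

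Condition (S) is immediate when $Z$ is countable. We prove that it holds for the envelope (6) of every smooth function on a polytope.

## 4. Applications

In each application the step sizes satisfy Assumption 3.

### 4.1. Atomic Cournot competition

Firm $i$ produces $x_i\in[0,\bar x_i]$ at a smooth convex cost $c_i(x_i)$. The market price is $\theta-\delta\sum_jx_j$ with $\delta>0$, so

$$\ell_i(x)=c_i(x_i)-x_i\Big(\theta-\delta\sum_jx_j\Big).$$

The social cost is $\Phi=\sum_i\ell_i+\mathcal D$, where the environmental damage $\mathcal D$ is any smooth function. The externality is $e_i(x)=\delta\sum_{j\ne i}x_j+\partial_i\mathcal D(x)$.

**Proposition 4.** *If $\nabla^2\mathcal D+K\succ0$ on $X$ and the firms use best response updates, then the conclusion of Theorem 1 holds.*

The updates use neither the production costs nor the capacities. The Cournot convergence result of [1] concerns the damage $\lambda\|x\|^2$ with $\lambda>\delta$.

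### 4.2. Non-atomic routing games

Consider any network with finitely many origin–destination pairs, fixed demands and finite route sets. Link $i$ has a smooth, strictly increasing latency $\ell_i$, and $\Phi(x)=\sum_ix_i\ell_i(x_i)$. The externality is $e_i(x)=x_i\ell_i'(x_i)$.

**Proposition 5.** *Suppose that $K_i+\ell_i'(x_i)+x_i\ell_i''(x_i)>0$ at all feasible flows on each link. Under any learning rule satisfying Assumption 2, the flows and tolls converge in probability to the set of globally optimal flows paired with their marginal-cost tolls. The best response update satisfies Assumption 2.*

Each link can choose $K_i$ from its own latency and an upper bound on its flow. It then observes only its own flow.

### 4.3. Finite congestion games

Each of $n$ players chooses a set of resources from a finite family. Every user of resource $r$ incurs cost $\ell_r(N_r)$, where $N_r$ is the number of users and $\ell_r$ is arbitrary. The total cost is $\sum_rN_r\ell_r(N_r)$.

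For a profile $s$ of independent mixed strategies, let $x_{ir}$ be the probability that player $i$ uses $r$. Define

$$F_{ir}(x)=\mathbb E\,\ell_r(1+N_r^{-i}),\qquad \Phi(x)=\sum_r\mathbb E\big[N_r\ell_r(N_r)\big],$$

where $N_r^{-i}$ counts the users other than $i$. Both expressions are polynomials in $x$.

The players use fictitious play. Thus $\gamma_k=1/(k+1)$, the profile $s_k$ lists their empirical frequencies, and each player chooses a pure best response to these frequencies and the posted tolls. Resource $r$ posts the toll $p_{ir,k}+\Lambda_rx_{ir,k}$ to player $i$ and updates it as in Corollary 1. It uses only its own cost function and the record of its own users.

**Proposition 6.** *Let $\bar\ell_r=\max_{1\le j\le n}|\ell_r(j)|$, and take $\Lambda_r>2n\bar\ell_r$ and $K_{ir}>4n^2\bar\ell_r$. Then $\Phi(x_k)$ converges in probability to the minimum total cost over pure profiles. If the optimal profile is unique, the fraction of rounds in which it is played tends to one in probability.*

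For affine costs, the best static local tolls have price of anarchy about $2.012$ [18], and approximating the optimum within a factor below $2$ is NP-hard [19]. Proposition 6 is consistent with both results, since its tolls are adaptive and player-specific and its guarantee is asymptotic.

## 5. Conclusion

Externality-based incentive design does not require a convex social cost. With one randomized reference load per resource and a curvature bound, local marginal information induces a global optimum under any uniformly convergent learning rule. This holds with slowly varying linear prices under Assumption 1, and with an additional fixed surcharge in non-monotone games.

We prove no convergence rate. A polynomial rate should not be expected, because the model includes nonconvex quadratic minimization over a box. Transient incentives may be negative or large, and, as in [1], the players do not plan around their influence on future prices.

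## Appendix A. Proofs

### A.1. Proof of Proposition 1

If $p=e(x)$, then $F(x)+p=\nabla\Phi(x)$, so (1) says exactly that $x$ is stationary.

Fix $\varepsilon\in(0,1/4)$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1-\varepsilon]$ and $\chi=1$ on $[1-\varepsilon/2,\infty)$. Take unit demand and latencies $\ell_1(x_1)=\varepsilon x_1+\chi(x_1)$ and $\ell_2(x_2)=2+x_2$.

Consider the region $x_2\le\varepsilon/2$, $|p_1-\varepsilon|\le1/4$, $|p_2|\le1/4$. There $x^*(p)=(1,0)$ and $e(x)=(\varepsilon x_1,x_2)$. The region is therefore invariant, and every trajectory in it converges to $x=(1,0)$, $p=(\varepsilon,0)$. This flow costs $1+\varepsilon$, while the flow $(1-\varepsilon,\varepsilon)$ costs at most $4\varepsilon$. ∎

### A.2. Proof of Proposition 2

Take one player with $X=[0,1]$ and $\ell(x)=x^2/2$ who uses the equilibrium update. Let $\Phi^{(1)}(x)=x$ and $\Phi^{(2)}(x)=x-2\chi(x)$, where $\chi$ is smooth, vanishes on $(-\infty,1/2]$, and has $\chi(1)=1$. A common large $K$ gives (C1). The first game has optimum $0$, and every optimum of the second exceeds $1/2$.

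Suppose that $x_k\to0$ with positive probability in the first game. Then for some $k_0$, the event that $x_k\le1/4$ for all $k\ge k_0$ has positive probability. Run the mechanism with the same seed and a shock at $k_0$. On this event the two runs coincide, by induction on $k$, because the games agree on $[0,1/2]$. The shocked run therefore does not converge in probability to the second optimal set. ∎

### A.3. Proof of Proposition 3

Put $y=-p$ and let $\Pi$ be the projection onto $[0,1]$, so that $x^*(p)=\Pi y$. After changing the sign of $\xi_k$, the recursion has the form in Theorem 2, with $b_k=0$ and

$$U'(y)=\Phi'(\Pi y)+y-\Pi y,\qquad U(0)=0.$$

The critical points are $0$, $5/6$ and $3$, so (S) holds. Since $U(5/6)>0$ and $U(3)=-1$, the unique minimizer is $3$. Hence $x_k=\Pi y_k\to1$ in probability. ∎

### A.4. Proof of Theorem 1

We start at step $1$; the argument is the same for any starting step.

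Enlarge the probability space so that $\sqrt{\alpha_k}\,\xi_k=B(t_{k+1})-B(t_k)$ for a Brownian motion $B$. Set $\tau(t)=\tau_k$ on $[t_k,t_{k+1})$ and $M(t)=\int_0^t\sqrt{2\tau(r)}\,dB(r)$. Let $\Omega(a,b)$ be the largest value of $\|M(t')-M(t)\|$ over $t,t'\in[a,b]$ with $|t-t'|\le2$.

**Lemma 1.** *Let $y_{k+1}=(1-\alpha_k)y_k+\alpha_kd_k+\sqrt{2\alpha_k\tau_k}\,\xi_k$, where $\|d_k\|\le D$ for a constant $D$.*

*(a) For each $\varepsilon>0$ there is $h>0$ such that, almost surely, for all large $t$ we have $\|M(t')-M(t)\|\le\varepsilon$ whenever $t\le t'\le t+h/\log t$.*

*(b) For $j\ge k$, $\|y_j\|\le\|y_k\|+3D+6\Omega(t_k,t_j)$. Moreover, $\|y_k\|=O(\log t_k)$ almost surely.*

*(c) $\mathbb P(\|y_k\|\le\|y_1\|+D+1)\to1$.*

*Proof.* (a) Split $[n,n+1]$ into intervals of length comparable to $h/\log n$. Since $\tau\le1$, the Gaussian maximal inequality bounds the probability of a violation with $t\in[n,n+1]$ by $O(\log n)\,n^{-c\varepsilon^2/h}$, where $c>0$ depends only on $m$. For small $h$ this is summable, and the Borel–Cantelli lemma applies.

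(b) Put $m_j=M(t_j)-M(t_k)$. Then

$$y_{j+1}-m_{j+1}=(1-\alpha_j)(y_j-m_j)+\alpha_j(d_j-m_j).$$

If $t_j-t_k\le2$, this gives $\|y_j\|\le\exp(t_k-t_j)\|y_k\|+D+2\Omega(t_k,t_j)$. Iterating over blocks with lengths in $[1,2]$ proves the first claim. By (a), $\Omega(0,t)=O(\log t)$ almost surely, which proves the second.

(c) The vector $y_k$ is a convex combination of $y_1$ and the $d_j$, plus a centered Gaussian. The coordinate variances of this Gaussian satisfy $V_{k+1}\le(1-\alpha_k)V_k+2\alpha_k\tau_k$, so they tend to zero. ∎

**Lemma 2.** *For each $v$, the only bounded solution on all of $\mathbb R$ of*

$$\dot p=e_v(x^*(p))-p \tag{7}$$

*is the constant $\hat p(v)$. Moreover, $x^*(\hat p(v))=\hat x(v)$.*

*Proof.* As in Proposition 1, rest points correspond to stationary points of $\Phi_v$. By strong convexity, $\hat p(v)$ is the only rest point and $x^*(\hat p(v))=\hat x(v)$. A bounded solution, with $x(t)=x^*(p(t))$, satisfies

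$$p(t)=\int_{-\infty}^t\exp(r-t)\,e_v(x(r))\,dr. \tag{8}$$

We construct a continuous function $L$ that is nonincreasing along every bounded solution and constant only along the rest point.

*Under (C1)*, take $L(p)=\Phi_v(x^*(p))$. Adding two instances of (1) gives

$$\kappa\|x^*(p)-x^*(p')\|^2\le-\langle p-p',x^*(p)-x^*(p')\rangle .$$

Hence $x(t)$ is Lipschitz, and $\langle\dot p,\dot x\rangle\le-\kappa\|\dot x\|^2$ almost everywhere. By (1), the function $r\mapsto\langle F(x(t))+p(t),x(r)\rangle$ is minimized at $r=t$. Thus $\langle F(x)+p,\dot x\rangle=0$ wherever $\dot x$ exists. Since $\nabla\Phi_v(x)=\dot p+F(x)+p$, we obtain

$$\frac{d}{dt}L(p)=\langle\dot p,\dot x\rangle\le-\kappa\|\dot x\|^2 .$$

If $L$ is constant, then so is $x$, and (8) shows that $p$ is at rest. (At interior equilibria, (7) is the social-gradient flow of [7] for $\Phi_v$.)

*Under (C2)*, the $i$th component of $e_v$ is a strictly increasing function $g_i$ of $x_i$. By (8), $p_i(t)\in g_i(X_i)$. Let $P(x)=\sum_i\int^{x_i}F_i$, and take the dual function

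$$L(p)=\sum_i\int^{p_i}g_i^{-1}\;-\;\min_{x\in X}\{P(x)+\langle p,x\rangle\}.$$

The minimum is attained only at $x^*(p)$, so its gradient in $p$ is $x^*(p)$. With $w_i=g_i^{-1}(p_i)$,

$$\frac{d}{dt}L(p)=\sum_i(w_i-x_i)\big(g_i(x_i)-g_i(w_i)\big)\le0,$$

and equality holds only at the rest point.

Now take any bounded solution. By the Arzelà–Ascoli theorem, its translates toward $+\infty$ and toward $-\infty$ have subsequences converging locally uniformly to bounded solutions. The function $L$ is constant along each limit, so both limits are the rest point. The nonincreasing function $L(p(t))$ therefore has the same limit at both ends. It is constant, and $p\equiv\hat p(v)$. ∎

**Lemma 3.** *Almost surely, for every $R$,*

$$\big(\|x_k-\hat x(v_k)\|+\|p_k-\hat p(v_k)\|\big)\,\mathbf 1\{\|v_k\|\le R\}\to0 .$$

*Proof.* Lemma 1 applies to $y_k=K^{1/2}v_k$ with $d_k=K^{1/2}x_k$. Fix an outcome on which its almost sure conclusions hold. The *$\beta$-length* of an index interval $[k,j]$ is $\sum_{l=k}^{j-1}\beta_l$, and its $\gamma$-length is defined likewise.

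*Step 1: the reference is slow.* If $[k,j]$ has bounded $\beta$-length, Assumption 3 gives $t_j-t_k=o(1/\log t_k)$ as $k\to\infty$. By Lemma 1(a) and (b),

$$\|y_j-y_k\|\le(t_j-t_k)\,O(\log t_k)+\|M(t_j)-M(t_k)\|\to0, \tag{9}$$

uniformly over such $j$.

*Step 2: the sequence $q_k=p_k+Kv_k$ is bounded.* Divide the indices into blocks with $\beta$-lengths in $[1,2]$. In a block starting at $k$,

$$p_{j+1}+Kv_k=(1-\beta_j)(p_j+Kv_k)+\beta_j\big[e(x_j)+Kx_j-K(v_j-v_k)\big].$$

By (9), the bracket and $v_j-v_k$ are bounded uniformly over blocks. Thus $\|q_j\|\le\exp(-\sum_{l=k}^{j-1}\beta_l)\|q_k\|+C$, with $C$ independent of the block. Iteration proves the claim.

*Step 3: if $j_n\to\infty$ and $v_{j_n}$ is bounded, then $x_{j_n}-x^*(p_{j_n})\to0$.* By Step 2, we may pass to a subsequence with $p_{j_n}\to p$. A window of fixed $\gamma$-length around $j_n$ has $\beta$-length tending to zero. On it $v_j$ and $p_j$ are bounded, so (4) gives $p_j\to p$ uniformly.

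Interpolate $s_j$ linearly with time increments $\gamma_j$, placing $j_n$ at time zero. These interpolations are uniformly Lipschitz, so a subsequence converges locally uniformly to some $s:\mathbb R\to S$. Their positions and velocities approach the graph of $s\mapsto f(s,p)-s$. Since this correspondence is bounded, with closed graph and convex values, the limit solves $\dot s\in f(s,p)-s$ [20, Sec. 1.4]. Apply Assumption 2 from time $-T$ and let $T\to\infty$. This gives $As(0)=x^*(p)$, as required.

*Step 4: the incentive tracks its target.* Suppose that $k_n\to\infty$ and $v_{k_n}\to v$. On each window of fixed $\beta$-length around $k_n$, Steps 1 and 3 give $v_j\to v$ and $x_j-x^*(p_j)\to0$ uniformly. Interpolate $p_j$ with time increments $\beta_j$, placing $k_n$ at time zero. Every subsequence has a further subsequence converging locally uniformly to a solution of (7) on $\mathbb R$. This solution is bounded by Step 2, so it equals $\hat p(v)$ by Lemma 2.

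Therefore $p_{k_n}\to\hat p(v)$ and $x_{k_n}\to\hat x(v)$. Since $\hat x$ and $\hat p$ are continuous, the lemma follows. ∎

**Lemma 4.** *The envelope (6) satisfies the hypotheses on $U$ in Theorem 2. Moreover, $\nabla U(y)=y-K^{1/2}\hat x(K^{-1/2}y)$ and $\arg\min U=K^{1/2}X^\dagger$.*

*Proof.* After a linear change of variables, we may take $K=I$. The functions $\Phi_y$ are strongly convex on $X$ with a common modulus $\kappa_0>0$, so $\hat x$ is Lipschitz. Since the minimizer in (6) is unique, $\nabla U(y)=y-\hat x(y)$. This gradient is Lipschitz and within bounded distance of $y$. Also $U\ge\min_X\Phi$, with equality exactly on $X^\dagger$. The set $Z$ consists of the stationary points of $\Phi$ on $X$.

It remains to prove (S). We first establish the following claim by adapting the usual proof of Sard's theorem [21].

*Claim.* Let $\mathcal M\subset\mathbb R^m$ be a smooth $d$-dimensional submanifold and $g:\mathcal M\to\mathbb R^m$ a smooth map. Suppose that $W:\{g=0\}\to\mathbb R$ satisfies $|W(z)-W(z')|\le\int_\pi\|g\|$ for all paths $\pi$ in $\mathcal M$ joining $z$ and $z'$. Then the image of $W$ is null.

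We use induction on $d$. For $d=0$, the set $\mathcal M$ is countable. For $d\ge1$, cover $\mathcal M$ by countably many coordinate cubes, each relatively compact in a chart, and work in one cube.

Let $Z_0$ be the set of points at which $g$ and all its derivatives of order at most $d$ vanish. Taylor's theorem along coordinate segments gives $|W(z)-W(z')|\le C\|z-z'\|^{d+2}$ on $Z_0$. Dividing the cube into $n^d$ subcubes shows that $W(Z_0)$ has outer measure $O(n^{-2})$, so it is null.

At any other zero of $g$, some derivative $h$ of order between $0$ and $d-1$ of a component of $g$ vanishes and has nonzero gradient. These zeros lie in finitely many $(d-1)$-dimensional manifolds $\{h=0,\ \nabla h\ne0\}$. The induction hypothesis applies to each of them, which proves the claim.

Now describe $X$ by finitely many linear inequalities with outward normals $a_l$, and let $N_X(y)$ be the normal cone at $y\in X$. For $\nu\in N_X(y)$, the vector $\nabla\Phi(y)+\nu$ is a subgradient at $y$ of $\Phi_y$ restricted to $X$. Strong convexity gives

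$$\|\nabla U(y)\|=\|y-\hat x(y)\|\le\|\nabla\Phi(y)+\nu\|/\kappa_0. \tag{10}$$

Consider a face $E$ of $X$ and a set $J$ of constraints that are active on $E$ and have linearly independent normals. Let $Q$ be the orthogonal projection onto the span of $(a_l)_{l\in J}$. Let $\mathcal M_{E,J}$ consist of those $y$ in the relative interior of $E$ for which $-Q\nabla\Phi(y)$ has strictly positive coordinates in this basis. This set is open in the affine hull of $E$.

Taking $\nu=-Q\nabla\Phi(y)$ in (10) gives $\|\nabla U\|\le\|g\|$ on $\mathcal M_{E,J}$, where $g=(I-Q)\nabla\Phi/\kappa_0$. The zeros of $g$ in $\mathcal M_{E,J}$ therefore lie in $Z$. By the claim, any $W$ as in (S) maps them to a null set.

Finally, for $z\in Z$, Carathéodory's theorem writes $-\nabla\Phi(z)$ as a positive combination of a possibly empty set of linearly independent active normals. Thus $z$ is a zero of $g$ in one of the finitely many sets $\mathcal M_{E,J}$, and $W(Z)$ is null. ∎

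*Proof of Theorem 1.* By Lemma 4, $y_k=K^{1/2}v_k$ satisfies the recursion of Theorem 2 with $b_k=K^{1/2}(\hat x(v_k)-x_k)$. This bias is bounded because $X$ is compact, and Lemma 3 gives the required convergence. Hence $\operatorname{dist}(v_k,X^\dagger)\to0$ in probability.

Lemma 3 now gives $(x_k,p_k)-(\hat x(v_k),\hat p(v_k))\to0$ in probability. For $v\in X^\dagger$ we have $\hat x(v)=v$ and $\hat p(v)=e(v)$, so the first assertion follows by continuity. The second follows because $\Phi$ is bounded on $X$. ∎

### A.5. Proof of Theorem 2

The hypotheses imply that $Z$ is compact and $U(y)=\frac12\|y\|^2+O(1+\|y\|)$. We first work at a fixed temperature.

Let $B$ be a Brownian motion with respect to a filtration $(\mathcal F_t)$. Let $\Gamma_j(y)$ be the value at time $j+1$ of the solution of

$$d\zeta=-\nabla U(\zeta)\,dt+\sqrt{2\tau}\,dB,\qquad \zeta(j)=y. \tag{11}$$

A *$(\tau,\eta)$-chain* is an adapted sequence $(Y_j)_{j\ge0}$ with $\|Y_{j+1}-\Gamma_j(Y_j)\|\le\eta$ for all $j$. It need not be Markov. Shifting a chain by $j$ steps and conditioning on an event in $\mathcal F_j$ gives another chain. Below, "for small $\tau,\eta$" refers to thresholds that depend on neither the chain nor $j$.

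For an integer $n\ge1$, define

$$I_n(x,y)=\inf\Big\{\tfrac14\int_0^n\|\dot\phi+\nabla U(\phi)\|^2dt:\ \phi\text{ absolutely continuous},\ \phi(0)=x,\ \phi(n)=y\Big\}.$$

Adding an affine function to $\phi$ to move its endpoints shows that $\sqrt{I_n}$ is Lipschitz. Concatenation gives $I_{n+n'}(x,z)\le I_n(x,y)+I_{n'}(y,z)$, and $I_n(z,z)=0$ for $z\in Z$. Reversing time and expanding the square gives

$$U(x)+I_n(x,y)=U(y)+I_n(y,x),\qquad\text{hence}\qquad I_n(x,y)\ge U(y)-U(x). \tag{12}$$

If a path $\pi$ joins $z,z'\in Z$, traverse it at speed $\|\nabla U\|+\varepsilon$ and then wait at $z'$ until an integer time. The action is at most $\int_\pi(\|\nabla U\|+\varepsilon)$. Therefore

$$\inf_nI_n(z,z')\le\int_\pi\|\nabla U\|. \tag{13}$$

**Lemma 5.** *(a) Fix $n\ge1$, a point $x$, a nonempty compact set $\mathcal C$, a nonempty open set $O$, and $\varepsilon>0$. There is $r>0$ such that, for small $\tau,\eta$, on $\{\|Y_j-x\|<r\}$,*

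$$\tau\log\mathbb P(Y_{j+n}\in\mathcal C\mid\mathcal F_j)\le-\inf_{\mathcal C}I_n(x,\cdot)+\varepsilon,$$

$$\tau\log\mathbb P(Y_{j+n}\in O\mid\mathcal F_j)\ge-\inf_OI_n(x,\cdot)-\varepsilon .$$

*(b) Fix an open set $\mathcal N\supset Z$ and $R>0$, and let $T_j=\inf\{n\ge1:Y_{j+n}\in\mathcal N\}$. There are $c_0>0$ and $n_0\ge1$ such that, for small $\tau,\eta$, on $\{\|Y_j\|\le R\}$,*

$$\mathbb P(T_j>n\mid\mathcal F_j)\le\exp(-c_0n/\tau)\quad\forall n\ge n_0,\qquad \mathbb E[T_j\mid\mathcal F_j]\le n_0+1 .$$

*Proof.* (a) Let $\zeta$ solve (11) with $\zeta(j)=x$. It is independent of $\mathcal F_j$, and Gronwall's inequality gives $\|Y_{j+n}-\zeta(j+n)\|\le C_n(r+\eta)$.

We use Schilder's theorem and the contraction principle [22, Theorems 5.2.3 and 4.2.1]. As $\tau\to0$, they bound the upper limit of $\tau\log\mathbb P(\zeta(j+n)\in E)$ by $-\inf_EI_n(x,\cdot)$ for closed $E$, and bound its lower limit from below by the same expression for open $E$. Apply these bounds to a small closed neighborhood of $\mathcal C$, and to a small ball with closure in $O$ around a near-minimizer of $I_n(x,\cdot)$. Then take $r$ and $\eta$ small.

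(b) Let $\varphi$ be the time-one map of the gradient flow, and let $V=\sqrt{1+U-\min U}$. The function $V$ is Lipschitz. The difference $V-V\circ\varphi$ is continuous and nonnegative, is positive outside $Z$, and tends to infinity with $\|y\|$. It is therefore at least some $4a>0$ outside $\mathcal N$.

Put $\omega_l=\sup_{0\le t\le1}\|B(l+t)-B(l)\|$. Gronwall's inequality gives

$$\|Y_{l+1}-\varphi(Y_l)\|\le\eta+C\sqrt\tau\,\omega_l, \tag{14}$$

and hence

$$V(Y_{l+1})\le V(Y_l)-4a\,\mathbf 1\{Y_l\notin\mathcal N\}+C'(\eta+\sqrt\tau\,\omega_l).$$

Sum over $l=j,\dots,j+n-1$. For $C'\eta\le a$ and large $n$, the event $T_j>n$ forces $C'\sqrt\tau\sum_l\omega_l\ge an$, and so $\sum_l\omega_l^2\ge a^2n/(C'^2\tau)$. The $\omega_l^2$ are independent and identically distributed, with a finite exponential moment. The exponential Markov inequality gives the tail bound, and summing it gives the bound on the mean. ∎

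Fix $u>\min U$ with $u\notin U(Z)$, and set

$$G=\{U\le u\},\qquad G^\circ=\{U<u\},\qquad \sigma=\inf\{j\ge1:Y_j\in G\}.$$

The set $G$ is compact and is the closure of $G^\circ$. Part (b) of the next lemma is the central estimate. It says that excursions from $G$ have exponentially small expected length, even though they may fall into deep local minima.

**Lemma 6.** *Fix $R_0$. There are $C,c>0$ such that, for small $\tau,\eta$:*

*(a) $\mathbb E\,\sigma\le\exp(C/\tau)$ for every chain that starts in $G\cup\{\|y\|\le R_0\}$;*

*(b) $\mathbb E[\sigma-1]\le\exp(-c/\tau)$ for every chain that starts in $G$.*

*Proof.* (a) Let $\mathcal N$ be an open ball containing $Z$ and all the permitted starting points. By Lemma 5(a) and compactness, each visit to $\mathcal N$ is followed immediately by a visit to $G^\circ$ with conditional probability at least $\exp(-C_1/\tau)$. The expected number of visits to $\mathcal N$ before $\sigma$ is thus at most $\exp(C_1/\tau)$. Lemma 5(b) gives $\mathbb E\sigma\le(n_0+1)\exp(C_1/\tau)$.

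(b) Take any sequence of chains that start in $G$, with $(\tau,\eta)\to(0,0)$. For a nonnegative quantity $a$ depending on the chain, write

$$\mathcal L(a)=\limsup\ \tau\log a$$

along this sequence. The value of $\mathcal L$ on a finite sum is the maximum of its values on the terms. It suffices to prove $\mathcal L(\mathbb E[\sigma-1])<0$, since a failure of (b) would produce a sequence with $\mathcal L(\mathbb E[\sigma-1])\ge0$.

Define the occupation measure and its local exponent by

$$\mu(E)=\mathbb E\sum_{0\le j<\sigma}\mathbf 1\{Y_j\in E\},\qquad \rho(x)=\inf_{r>0}\mathcal L\big(\mu(\{y:\|y-x\|<r\})\big).$$

The function $\rho$ is upper semicontinuous, and $\rho\le C$ by (a). For $z\in Z$, put

$$W(z)=\max\{U(z)+\rho(z),\ u\}.$$

Since $\mu(G)=1$ and $Z\cap G\subset G^\circ$, we have $W=u$ on $Z\cap G$. We will show that $W=u$ on all of $Z$.

*Step 1: $W(Z)$ is compact and null.* Fix $z,z'\in Z$, an integer $n\ge1$, an open ball $O'$ around $z'$, and $\varepsilon>0$. By Lemma 5(a), there is a ball $O$ around $z$ such that, eventually along the sequence,

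$$\mu(O)\exp\Big(-\frac{I_n(z,z')+\varepsilon}{\tau}\Big)\le\mathbb E\sum_{j<\sigma}\mathbf 1\{Y_{j+n}\in O'\}\le\mu(O')+\sum_{l=0}^{n-1}\mathbb P(Y_{\sigma+l}\in O').$$

Each probability in the last sum has exponent at most $u-\inf_{O'}U$. For $l=0$ this follows from $Y_\sigma\in G$. For $l\ge1$ it follows from Lemma 5(a) and (12), by conditioning on the value of $\sigma$ and covering $G$ by finitely many balls. Shrinking $O'$ and $\varepsilon$ gives

$$\rho(z)-I_n(z,z')\le\max\{\rho(z'),\,u-U(z')\}=W(z')-U(z').$$

If $W(z)>u$, this inequality and (12) give $W(z)-W(z')\le I_n(z',z)$. The same bound is trivial if $W(z)=u$. By (13), $W$ satisfies the hypothesis of (S). In particular $W$ is continuous, and $W(Z)$ is compact and null.

*Step 2: $W\equiv u$.* Suppose that $\max W>u$. By Step 1 there are $\lambda>u$ and $\Delta>0$ such that $Z$ is the disjoint union of the nonempty compact sets

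$$Z_-=\{W\le\lambda-\Delta\},\qquad Z_+=\{W\ge\lambda+\Delta\}.$$

Note that $Z_+\cap G=\emptyset$. Choose bounded open neighborhoods $\mathcal N_\pm$ of $Z_\pm$, and put $\mathcal A=\mathcal N_-\cup G$. Take the neighborhoods small enough that:

- $\overline{\mathcal N_+}$ and $\overline{\mathcal A}$ are disjoint;
- $U+\rho<\lambda$ on $\overline{\mathcal N_-}$;
- for each $y\in\mathcal N_+$ there is $z\in Z_+$ with $I_1(y,z)\le\Delta/4$.

Define the finite number

$$H=\inf\big\{U(x)+I_n(x,y):\ x\in\overline{\mathcal A},\ y\in\overline{\mathcal N_+},\ n\ge1\big\}.$$

Call $j<\sigma$ a *departure* if $Y_j\in\mathcal A$ and the chain then visits $\mathcal N_+$ before it next visits $\mathcal A$. Let $N_{\rm dep}$ be the number of departures. We derive incompatible upper and lower bounds on its mean.

For the upper bound, fix a large integer $n_1$. After a departure, the chain either visits $\mathcal N_+$ within $n_1$ steps or avoids $\mathcal N_-\cup\mathcal N_+$ for $n_1$ steps. By (a) and Lemma 5(b), the expected number of departures of the second kind has exponent at most $C-c_0n_1$. Choose $n_1$ so that this is below $\lambda-H$.

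Every $x\in\overline{\mathcal N_-}$ has a neighborhood $O$ with $\mathcal L(\mu(O))\le\lambda-U(x)$. For $x\in G$ we have $\mathcal L(\mu(G))=0\le\lambda-U(x)$. In either case, Lemma 5(a) shows that from a small enough neighborhood of $x$, the conditional probability of visiting $\mathcal N_+$ within $n_1$ steps is at most $n_1\exp((U(x)-H+\varepsilon)/\tau)$. Take finite covers of $\overline{\mathcal N_-}$ and $G$, and then let $\varepsilon\to0$. This gives

$$\mathcal L(\mathbb E N_{\rm dep})\le\lambda-H. \tag{15}$$

For the lower bound, continuity of $I_n$ lets us choose $x\in\mathcal N_-\cup G^\circ$, $y\in\mathcal N_+$ and $n$ with $U(x)+I_n(x,y)\le H+\Delta/4$. Choose $z\in Z_+$ with $I_1(y,z)\le\Delta/4$. By (12),

$$U(z)+I_{n+1}(z,x)=U(x)+I_{n+1}(x,z)\le H+\Delta/2 .$$

Let $N_{\rm ret}$ count the times $j<\sigma$ with $Y_j\in\mathcal N_+$ and $Y_{j+n+1}\in\mathcal A$. Since $U(z)+\rho(z)\ge\lambda+\Delta$, Lemma 5(a) gives

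$$\mathcal L(\mathbb E N_{\rm ret})\ge\rho(z)-I_{n+1}(z,x)\ge\lambda-H+\Delta/2. \tag{16}$$

Assign each time counted by $N_{\rm ret}$ to the last earlier visit to $\mathcal A$. That visit exists because $Y_0\in G$, and it is a departure. All times assigned to one departure lie among the $n+1$ steps preceding the next visit to $\mathcal A$. Thus $N_{\rm ret}\le(n+1)N_{\rm dep}$, which contradicts (15) and (16).

*Step 3: the length of an excursion.* By Step 2, $\rho\le u-U<0$ on the compact set $Z\setminus G$. This set therefore has a bounded open neighborhood $\mathcal N'$ with $\mathcal L(\mu(\mathcal N'))<0$. Apply Lemma 5(b) with $\mathcal N=\mathcal N'\cup G^\circ$. Splitting the excursion at its visits to $\mathcal N$ gives

$$\sigma-1\le(T_0-1)+\sum_{1\le j<\sigma}\mathbf 1\{Y_j\in\mathcal N'\}\,T_j .$$

Consequently

$$\mathbb E[\sigma-1]\le n_0\,\mathbb P(Y_1\notin G^\circ)+\sum_{n\ge n_0}\exp(-c_0n/\tau)+(n_0+1)\,\mu(\mathcal N').$$

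Since $u\notin U(Z)$, the set $\varphi(G)$ is a compact subset of $G^\circ$. By (14), the first term has a negative exponent. So do the other two, which proves (b). ∎

*Proof of Theorem 2.* Applying (S) to $W=U|_Z$ shows that $U(Z)$ is null. We may therefore take $u$ arbitrarily close to $\min U$. Since $U$ is continuous and coercive, it suffices to prove that $\mathbb P(y_k\notin G)\to0$ for each such $u$.

The recursion has the form in Lemma 1, with the bounded sequence $d_k=y_k-\nabla U(y_k)-b_k$. Set $R_0=\|y_1\|+D+1$, and fix $C$, $c$ and a sufficiently small $\eta$ from Lemma 6.

*A bound at a fixed time.* Consider a $(\tau,\eta)$-chain with small $\tau$ and $\|Y_0\|\le R_0$. Decompose the event $Y_N\notin G$ according to the last visit to $G$. Markov's inequality and Lemma 6, applied also to the shifted chains, give

$$\begin{aligned}
\mathbb P(Y_N\notin G)&\le\mathbb P(\sigma>N)+\sum_{j=1}^{N-1}\mathbb P(Y_j\in G,\ Y_{j+1},\dots,Y_N\notin G)\\
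&\le\frac{\exp(C/\tau)}{N}+\sum_{j=1}^{N-1}\frac{\exp(-c/\tau)}{N-j}\\
&\le\frac{\exp(C/\tau)}{N}+(1+\log N)\exp(-c/\tau).
\end{aligned} \tag{17}$$

For $N=\lceil\exp(2C/\tau)\rceil$, this tends to zero as $\tau\to0$.

*Comparison with a chain.* Use the Brownian motion $B$ and the martingale $M$ of Sec. A.4. Let $\mathcal F_t$ be generated by $B$ up to time $t$ and by the independent randomness. Set $y(r)=y_j$ for $r\in[t_j,t_{j+1})$.

For large $k$, put $t=t_k$, $\tau=\tau_k$ and $N=\lceil\exp(2C/\tau)\rceil$. The choice of temperature gives $N=t^{o(1)}$. On $[t-N-1,t]$ we have $\tau(r)/\tau=1+O(N/t)$. Three facts hold as $k\to\infty$.

1. By Lemma 1(c), $\|y(t-N)\|\le R_0$ with probability tending to one. The Gaussian maximal inequality bounds $\mathbb P(\Omega(t-N-1,t)>R_1)$ by $O(N)\exp(-c_1R_1^2/\tau)$, with $c_1>0$ depending only on $m$. This tends to zero for a large constant $R_1$. By Lemma 1(b), $y$ therefore stays in a fixed ball on $[t-N,t]$ with probability tending to one.

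2. On that event, the biases $b_j$ in the window tend to zero uniformly, by hypothesis. The step sizes do too. So do the oscillations of $M$ over single steps, by Lemma 1(a) and $\alpha_j\log t_j\to0$.

3. The martingale $M(r)-M(t-N)-\sqrt{2\tau}\,(B(r)-B(t-N))$ has terminal variance $O(N^3/t^2)\to0$. By Doob's inequality, its supremum over the window tends to zero in probability.

It follows that

$$y(r')=y(r)-\int_r^{r'}\nabla U(y(w))\,dw+\sqrt{2\tau}\,\big(B(r')-B(r)\big)+o(1),$$

where the error tends to zero in probability, uniformly over $r\le r'\le r+1$ in $[t-N,t]$.

Shift time so that $t-N$ becomes zero in the definition of $\Gamma_j$. Let $Y_0=y(t-N)$ if this has norm at most $R_0$, and let $Y_0=0$ otherwise. Recursively, let $Y_{j+1}=y(t-N+j+1)$ if this point is within $\eta$ of $\Gamma_j(Y_j)$, and let $Y_{j+1}=\Gamma_j(Y_j)$ otherwise. This defines a $(\tau,\eta)$-chain.

By the last display and Gronwall's inequality, with probability tending to one $Y_j=y(t-N+j)$ for all $j\le N$. On that event $Y_N=y_k$, so (17) gives $\mathbb P(y_k\notin G)\to0$. ∎

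### A.6. Proofs of Propositions 4–6

*Proof of Proposition 4.* We have $F=\nabla P$, where

$$P(x)=\sum_ic_i(x_i)-\theta\sum_ix_i+\frac\delta2\Big(\sum_ix_i\Big)^2+\frac\delta2\|x\|^2$$

is strongly convex. The function $\sum_i\ell_i$ is convex, so (C1) holds.

The best responses $f_i$ are unique and continuous. Put $P_p=P+\langle p,\cdot\rangle$. Along $\dot x=f(x,p)-x$, convexity gives

$$\frac{d}{dt}P_p(x)\le\sum_i\big[P_p(f_i(x,p),x_{-i})-P_p(x)\big].$$

The right side is continuous, and it is negative except at $x^*(p)$. It is thus bounded away from zero on each set $\{x\in X:P_p(x)\ge\min_XP_p+\varepsilon\}$. This proves Assumption 2, and Theorem 1 applies. ∎

*Proof of Proposition 5.* The condition on $K$ gives (C2), so Theorem 1 applies.

The best response correspondence $f(s,p)=\arg\min_{s'\in S}\langle F(As)+p,As'\rangle$ has a closed graph and nonempty convex values. Here $F=\nabla P$ for the strictly convex function $P(x)=\sum_i\int_0^{x_i}\ell_i$. Along any solution, with $x=As$, almost everywhere

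$$\frac{d}{dt}P_p(x)=\min_{x'\in X}\langle\nabla P_p(x),x'-x\rangle\le\min_XP_p-P_p(x). \tag{18}$$

Hence $P_p(x(t))$ converges uniformly to its minimum. The minimizer $x^*(p)$ is unique, so Assumption 2 holds. ∎

*Proof of Proposition 6.* The map $F$ is the gradient of $\sum_r\mathbb E\sum_{j=1}^{N_r}\ell_r(j)$, the expectation of Rosenthal's potential [23]. The Hessians of this function and of $\Phi$ are block diagonal, with one $n\times n$ block per resource. Their entries are expected second differences, bounded in absolute value by $2\bar\ell_r$ and $4n\bar\ell_r$ respectively.

The choices of $\Lambda$ and $K$ therefore give (C1) for the surcharged game, whose potential is strongly convex. Fictitious play with the posted tolls is a selection of the best response correspondence in the preceding proof, applied to this game. Thus (18) gives Assumption 2, and Corollary 1 applies.

The value $\Phi(As)$ is the expected total cost of a pure profile drawn from $s$, so its minimum is the pure optimum. If that optimum is unique, $\Phi(As_k)\to\min\Phi$ forces each player's empirical frequency to concentrate on their optimal action. A union bound over the players proves the last assertion. ∎
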